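# A Short Proof of the Recovery Guarantee for Matrix Completion with Mixed Data Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Wells bounded the error of a likelihood estimator, penalized by the nuclear norm and the max norm, for a partially observed low rank matrix whose columns follow different exponential families. We give a short, elementary proof of both forms of their guarantee, with bounds at least as strong up to absolute constants. Earlier arguments rest on Talagrand's concentration inequality, symmetrization, the contraction principle and sharp random matrix estimates. We replace the first three by two inequalities for a single Bernoulli variable, and the last by a crude count of walks. The max norm penalty is handled by the trivial factorization of the true matrix.

## 1 Introduction

Matrix completion asks for an estimate of a low rank matrix from a random sample of its entries. After the noiseless theory of Candès and Tao (2010) and others, Negahban and Wainwright (2012) treated noisy entries by proving *restricted strong convexity*: the sampled squared norm of a matrix is not much smaller than its expectation, uniformly over a suitable class. Gunasekar, Ravikumar and Ghosh (2014) and Lafond (2015) allowed exponential family noise. Alaya and Klopp (2019) allowed the family to change between blocks of columns. Sun and Wells (2020) combined this last model with the hybrid penalty of Fang, Liu, Toh and Zhou (2018), and obtained the following result, stated here informally.

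**Theorem 1.** *Suppose each entry of an $n_1\times N_2$ data matrix is observed with probability at least $p$. For suitable penalty levels, the estimator $\widehat\Theta$ of its natural parameter matrix $\Theta$ satisfies, with high probability,*
$$\frac{1}{n_1N_2}\|\widehat\Theta-\Theta\|_F^2\lesssim\frac{\operatorname{rank}(\Theta)\,(n_1\vee N_2)}{p^2\,n_1N_2}.$$

Their proof imports restricted strong convexity and two operator norm bounds from Alaya and Klopp. The norm bounds rest on Bandeira and van Handel (2016). Restricted strong convexity follows the scheme of Klopp (2015). One confines the error to a cone, treats small errors separately, and cuts the cone into shells. On each shell one applies Talagrand's concentration inequality, symmetrization and contraction. The most economical version we know, in Wainwright (2019, Chapter 10) and adopted by Liu and Weng (2024), slices by the nuclear norm instead. It still needs the same three tools, which remain in use in recent work such as Wang and Wong (2026).

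Our starting point is that no concentration about the mean is needed. The supremum to be controlled *decreases* when an observation is added. The logarithm of the exponential moment of such a function is at most its mean at half the sampling rate (Lemma 1). At half the rate, that mean compares directly with the Rademacher average appearing in the theorem (Lemma 2). Each statement reduces to a few lines about one coordinate. The deterministic part also becomes shorter, with no cone, tangent space projections or case distinction on the size of the error. The only result we quote beyond basic facts is Mirsky's singular value inequality.

Several ideas have precedents.

- Trading a change of sampling rate for a dimension-free tail bound is the idea behind the bicriterion inequality of Alon et al. (2024). They treat the opposite tail by the entropy method, for use in prophet inequalities.
- Lemma 2 adapts the coordinatewise proof of the contraction principle (Ledoux and Talagrand 1991).
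- Suprema with a negative quadratic term are studied by Liang, Rakhlin and Sridharan (2015) and Kanade, Rebeschini and Vaškevičius (2022). Lemmas 1 and 2 together resemble the Gaussian inequality in Vitale (1996).
- Our use of Mirsky's inequality follows Oymak, Mohan, Fazel and Hassibi (2011).
- The operator norm bound in Lemma 4 is known. We prove it by a coarse form of the walk encoding of Füredi and Komlós (1981).

Section 2 collects the background and Section 3 describes the model. Section 4 states the guarantees and compares them with those of Sun and Wells, and Section 5 discusses their scope. Appendix A derives the guarantees from four lemmas, which are proved in Appendix B.

## 2 Preliminaries

### 2.1 Exponential Family

Let $X$ have density $\exp(\theta x-G(\theta))$ with respect to a base measure, with $\theta$ interior to the set where $G$ is finite. Then $\mathbb EX=G'(\theta)$, and integrating the density gives
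$$\log\mathbb E\,e^{s(X-G'(\theta))}=G(\theta+s)-G(\theta)-sG'(\theta).\tag{1}$$

### 2.2 Matrix Norms

Write $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for the singular values of $A$. The operator, nuclear, Frobenius and entrywise supremum norms are $\|A\|$, $\|A\|_*$, $\|A\|_F$ and $\|A\|_\infty$. Recall that $|\langle A,B\rangle|\le\|A\|\,\|B\|_*$.

The max norm $\|A\|_{\max}$ is the minimum, over factorizations $A=UV^T$, of the largest Euclidean row norm of $U$ times that of $V$. If $A$ has $N_2$ columns, the factorization $A=AI$ gives
$$\|A\|_{\max}\le\sqrt{N_2}\,\|A\|_\infty.\tag{2}$$

Mirsky's (1960) inequality states that $\sum_i|\sigma_i(A)-\sigma_i(B)|\le\|A-B\|_*$ for matrices of the same size. Take $A=\Theta$ of rank $r$ and $B=-\Delta$. By Cauchy–Schwarz,
$$\|\Theta+\Delta\|_*\ \ge\ \sum_{i\le r}\big(\sigma_i(\Theta)-\sigma_i(\Delta)\big)+\sum_{i>r}\sigma_i(\Delta)\ \ge\ \|\Theta\|_*+\|\Delta\|_*-2\sqrt r\,\|\Delta\|_F.\tag{3}$$

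## 3 Model Specification

### 3.1 Set up and assumptions

Fix $\gamma>0$. The unknown matrix $\Theta$ lies in $\mathcal C(\gamma)=\{A\in\mathbb R^{n_1\times N_2}:\|A\|_\infty\le\gamma\}$. We abbreviate
$$r=\operatorname{rank}(\Theta),\qquad d=n_1+N_2,\qquad M=n_1\vee N_2,\qquad D=n_1N_2.$$

Each column $j$ has a data type, given by an exponential family with log-partition function $G_j$. The entry $X_{ij}$ is drawn from this family with parameter $\Theta_{ij}$. It is observed when $\delta_{ij}=1$, where $\delta_{ij}$ is Bernoulli with mean $\pi_{ij}$. All the $X_{ij}$ and $\delta_{ij}$ are independent.

**Assumption 1.** *There is $p>0$ with $\pi_{ij}\ge p$ for all $i,j$.*

**Assumption 2.** *There are $K,L_\gamma,U_\gamma>0$ such that $L_\gamma^2\le G_j''\le U_\gamma^2$ on $[-\gamma-1/K,\ \gamma+1/K]$ for all $j$.*

These are the assumptions of Sun and Wells. Their lower curvature bound is misprinted with the inequality reversed. The form above is the one used in their proof and stated by Alaya and Klopp.

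### 3.2 Estimation Procedure

For $\lambda_*>0$ and $\lambda_{\max}\ge0$, let
$$\widehat\Theta\in\operatorname*{argmin}_{A\in\mathcal C(\gamma)}\ \ell(A)+\lambda_*\|A\|_*+\lambda_{\max}\|A\|_{\max},\qquad \ell(A)=\frac1D\sum_{i,j}\delta_{ij}\big(G_j(A_{ij})-X_{ij}A_{ij}\big).$$

Errors are measured by $\|A\|_{\Pi,F}^2=\sum_{i,j}\pi_{ij}A_{ij}^2$, which is at least $p\|A\|_F^2$. Finally, let $\Sigma_R=D^{-1}(\varepsilon_{ij}\delta_{ij})_{i,j}$, where the $\varepsilon_{ij}$ are uniform signs independent of each other and of the data.

## 4 Theoretical Properties

Below, $C$ denotes an absolute constant.

**Theorem 2.** *Under Assumptions 1 and 2, the following holds with probability at least $1-1/d$, simultaneously for all positive $\lambda_*\ge2\|\nabla\ell(\Theta)\|$ and all $\lambda_{\max}\ge0$. With $\rho=\lambda_{\max}/\lambda_*$,*
$$\frac pD\|\widehat\Theta-\Theta\|_F^2\le\frac1D\|\widehat\Theta-\Theta\|_{\Pi,F}^2\le C\left\{\frac{Dr}{p}\left(\frac{\lambda_*^2}{L_\gamma^4}+(1+\rho^2)\gamma^2(\mathbb E\|\Sigma_R\|)^2\right)+\frac{\gamma^2\log d}{D}\right\}.\tag{4}$$

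**Theorem 3.** *Under Assumptions 1 and 2, fix a constant $c\ge4\cdot10^4$ and take*
$$\lambda_*=2c\,\frac{(U_\gamma\vee K)\big(\sqrt d+(\log M)^{3/2}\big)}{D},\qquad 0\le\lambda_{\max}\le\kappa\lambda_*.$$
*Then, with probability at least $1-2/d$,*
$$\frac pD\|\widehat\Theta-\Theta\|_F^2\le\frac1D\|\widehat\Theta-\Theta\|_{\Pi,F}^2\le\frac{CrM}{pD}\left(\frac{c^2(U_\gamma\vee K)^2}{L_\gamma^4}+(1+\kappa^2)\gamma^2\right).\tag{5}$$

Theorem 5 of Sun and Wells asserts (4), with probability $1-4/d$ and right side
$$\frac Cp\max\left\{Dr\left(\frac{\lambda_*^2+\lambda_*\lambda_{\max}L_\gamma^2+\lambda_{\max}^2L_\gamma^4}{L_\gamma^4}+(1+\rho+\rho^2)\gamma^2(\mathbb E\|\Sigma_R\|)^2\right),\ \frac{\gamma^2\log d}{D}\right\}.$$
Their Theorem 6, in which $c$ is an unspecified absolute constant, asserts (5) with right side
$$\frac{CrM}{pD}\left(1+\frac{\log^3M}{M}\right)\left((U_\gamma\vee K)^2\,\frac{1+\kappa L_\gamma^2+\kappa^2L_\gamma^4}{L_\gamma^4}+(1+\kappa+\kappa^2)\gamma^2\right).$$
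Both follow from ours by comparing term by term. Theorem 1 is the Frobenius norm bound in (5).

## 5 Concluding Remarks

For the gamma and negative binomial families, the natural parameter space is a half-line, so the symmetric interval in Assumption 2 is unsuitable. The proofs apply unchanged if column $j$ of both $\Theta$ and the estimator is restricted to a closed interval $I_j\subset[-\gamma,\gamma]$, with Assumption 2 imposed within distance $1/K$ of $I_j$.

The constant in Lemma 4 is large, and that lemma does not exploit sparse sampling. Theorem 3 does not require more. Since Theorem 2 does not use Lemma 4, finer operator norm bounds can be substituted into it.

Like the original result, the theorems concern the exact minimizer. They show that a moderate max norm penalty preserves the rate, and do not show that it improves it.

## Appendix A: Theoretical Results

Put $\Delta=\widehat\Theta-\Theta$, $\eta=D\Sigma_R=(\varepsilon_{ij}\delta_{ij})$ and $S=\mathbb E\|\eta\|>0$.

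### Proof of Theorem 2

Taylor's formula, Assumption 2 and $\|\nabla\ell(\Theta)\|\le\lambda_*/2$ give
$$\ell(\widehat\Theta)-\ell(\Theta)\ge\frac{L_\gamma^2}{2D}\sum_{i,j}\delta_{ij}\Delta_{ij}^2-\frac{\lambda_*}{2}\|\Delta\|_*.$$
The minimality of $\widehat\Theta$, inequality (3) and $\|\widehat\Theta\|_{\max}\ge0$ give
$$\ell(\widehat\Theta)-\ell(\Theta)\le\lambda_*\big(2\sqrt r\,\|\Delta\|_F-\|\Delta\|_*\big)+\lambda_{\max}\|\Theta\|_{\max}.$$
Combining the two and multiplying by $2/\lambda_*$,
$$\frac{L_\gamma^2}{D\lambda_*}\sum_{i,j}\delta_{ij}\Delta_{ij}^2+\|\Delta\|_*\le4\sqrt r\,\|\Delta\|_F+2\rho\|\Theta\|_{\max}.\tag{6}$$

To bound the last term, note that $\|\eta\|$ is at least the Euclidean norm of its first row, hence at least $N_2^{-1/2}\sum_j\delta_{1j}$. Thus $S\ge p\sqrt{N_2}$. Since $r\ge1$ unless $\Theta=0$, inequality (2) yields
$$\|\Theta\|_{\max}\le r\gamma S/p.\tag{7}$$

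Now work on the event of Lemma 3, which has probability at least $1-1/d$ and does not depend on the penalty levels. Taking $A=\Delta/(2\gamma)$ there,
$$\tfrac12\|\Delta\|_{\Pi,F}^2\le\sum_{i,j}\delta_{ij}\Delta_{ij}^2+6\gamma S\|\Delta\|_*+4\gamma^2(3+\log d).$$
Let $a=\max\{D\lambda_*/L_\gamma^2,\ 6\gamma S\}$. The first two terms on the right total at most $a$ times the left side of (6). By (6), (7) and Assumption 1, they are therefore at most
$$4a\sqrt{\frac rp}\,\|\Delta\|_{\Pi,F}+\frac rp\,2a\rho\gamma S\ \le\ \frac14\|\Delta\|_{\Pi,F}^2+\frac rp\big(16a^2+a^2+\rho^2\gamma^2S^2\big),$$
where we used $2xy\le x^2+y^2$ twice. Hence
$$\|\Delta\|_{\Pi,F}^2\le\frac{4r}{p}\big(17a^2+\rho^2\gamma^2S^2\big)+16\gamma^2(3+\log d).\tag{8}$$
Since $S=D\,\mathbb E\|\Sigma_R\|$ and $d\ge2$, dividing by $D$ gives (4). $\square$

### Proof of Theorem 3

Let $b=U_\gamma\vee K$ and $\xi_{ij}=X_{ij}-G_j'(\Theta_{ij})$. By (1) with $s=\pm1/b$ and Assumption 2, we have $\mathbb Ee^{|\xi_{ij}|/b}\le2\sqrt e<4$. So for $m\ge2$,
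$$\mathbb E|\xi_{ij}|^m\le4\,m!\,b^m\le m!\,(2b)^m.$$

Since $D\nabla\ell(\Theta)=-(\delta_{ij}\xi_{ij})$, Lemma 4 applies to $D\nabla\ell(\Theta)/(2b)$. With probability at least $1-1/d$ it gives
$$2\|\nabla\ell(\Theta)\|\le4c_0b\sqrt d/D\le\lambda_*.$$
Thus (6) and (8) hold with probability at least $1-2/d$.

If $r=0$, then (6) forces $\Delta=0$. Otherwise, note that $d\le2M$ and $\log^3M\le2M$, so $D\lambda_*\le6cb\sqrt M$. Lemma 4 applied to $\eta$ gives $S\le c_0\sqrt{2M}$. Also $\rho\le\kappa$ and $3+\log d\le5rM/p$. Substituting these bounds in (8) gives (5). $\square$

## Appendix B: Technical Lemmas

In the first two lemmas, $q_1,\dots,q_m\in[0,\tfrac12]$, and the following variables are all independent:

- $\delta_i$ is Bernoulli with mean $2q_i$;
- $\delta_i'$ is Bernoulli with mean $q_i$;
- $\eta_i$ takes each of the values $\pm1$ with probability $q_i$, and is $0$ otherwise.

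**Lemma 1 (Halving the sampling rate).** *Suppose $F:\{0,1\}^m\to\mathbb R$ decreases by an amount in $[0,1]$ whenever one coordinate is switched from $0$ to $1$. Then*
$$\log\mathbb Ee^{F(\delta)}\le\mathbb EF(\delta').$$

*Proof.* For $m=1$, put $s=F(0)-F(1)\in[0,1]$. Since $1-e^{-s}\ge s/2$,
$$\mathbb Ee^{F(\delta_1)}=e^{F(0)}\big(1-2q_1(1-e^{-s})\big)\le e^{F(0)-q_1s}=e^{\mathbb EF(\delta_1')}.$$
For $m>1$, the function $f(z)=\mathbb EF(\delta_1',\dots,\delta_{m-1}',z)$ also satisfies the hypothesis. Apply induction conditionally on $\delta_m$, and then the case $m=1$:
$$\mathbb Ee^{F(\delta)}\le\mathbb Ee^{f(\delta_m)}\le e^{\mathbb Ef(\delta_m')}=e^{\mathbb EF(\delta')}.\qquad\square$$

**Lemma 2 (From squares to signs).** *For every nonempty compact $T\subset[-1,1]^m$,*
$$\mathbb E\max_{t\in T}\sum_i(q_i-\delta_i')t_i^2\le2\,\mathbb E\max_{t\in T}\sum_i\eta_it_i.$$

*Proof.* We replace the terms $(q_i-\delta_i')t_i^2$ by $2\eta_it_i$ one at a time. Fix $i$, write $q=q_i$, and condition on the variables in the other terms, whose sum we call $h(t)$. It suffices to show that
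$$\mathbb E\max_{t\in T}\{h(t)+(q-\delta_i')t_i^2\}\le\mathbb E\max_{t\in T}\{h(t)+2\eta_it_i\}.$$
Let $x$ and $y$ attain the left maximum when $\delta_i'=0$ and $\delta_i'=1$, respectively. The left side equals
$$(1-q)h(x)+qh(y)+q(1-q)(x_i^2-y_i^2).$$
Choose $s\in\{-1,1\}$ with $s(y_i-x_i)=|y_i-x_i|$. On the right, use $t=y$ when $\eta_i=s$, which has probability $q$, and $t=x$ otherwise. Since $\mathbb E\eta_i=0$, the right side is at least
$$(1-q)h(x)+qh(y)+2q|y_i-x_i|.$$
The claim follows from $|x_i^2-y_i^2|\le2|x_i-y_i|$. $\square$

**Lemma 3 (Restricted strong convexity).** *With probability at least $1-1/d$, every $A\in\mathbb R^{n_1\times N_2}$ with $\|A\|_\infty\le1$ satisfies*
$$\tfrac12\|A\|_{\Pi,F}^2\le\sum_{i,j}\delta_{ij}A_{ij}^2+3S\|A\|_*+3+\log d.$$

*Proof.* For integers $k\ge1$, let
$$T_k=\{A:\|A\|_\infty\le1,\ S\|A\|_*\le k\},\qquad F_k(\delta)=\max_{A\in T_k}\sum_{i,j}\Big(\frac{\pi_{ij}}2-\delta_{ij}\Big)A_{ij}^2.$$
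As $0\le A_{ij}^2\le1$, the function $F_k$ satisfies the hypothesis of Lemma 1. Lemmas 1 and 2 with $q_{ij}=\pi_{ij}/2$ give
$$\log\mathbb Ee^{F_k(\delta)}\le2\,\mathbb E\max_{A\in T_k}\langle\eta,A\rangle\le\frac{2k}{S}\,\mathbb E\|\eta\|=2k.$$
By Markov's inequality, $\mathbb P(F_k>3k+\log d)\le e^{-k}/d$. These probabilities sum to less than $1/d$. Outside the union of these events, apply the bound on $F_k$ with $k=\lfloor S\|A\|_*\rfloor+1$. $\square$

**Lemma 4 (Operator norm).** *Let $W$ be an $n_1\times N_2$ matrix with independent centered entries such that $\mathbb E|W_{ij}|^m\le m!$ for all integers $m\ge2$. With $c_0=2\cdot10^4$,*
$$\mathbb E\|W\|\le c_0\sqrt d\qquad\text{and}\qquad\mathbb P\big(\|W\|>c_0\sqrt d\big)\le1/d.$$

*Proof.* For an integer $k\ge1$ we have $\mathbb E\|W\|^{2k}\le\mathbb E\operatorname{tr}\big[(WW^T)^k\big]$. Expand the trace over closed walks of length $2k$ in the complete bipartite graph on the $d$ rows and columns. A walk that uses some edge exactly once has expectation zero, so we discard it.

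In each remaining walk, the edges by which new vertices are first entered form a tree. It has $k-j$ edges for some $0\le j<k$. Call the first traversal of a tree edge *opening*, its second traversal *closing*, and the other $2j$ steps *free*.

If edge $e$ is used $m_e$ times, the walk contributes at most $\prod_em_e!$. Charge the factor $i$ to the $i$th traversal of each edge. Opening steps then cost $1$, closing steps cost $2$, and free steps cost at most $2k$. So the walk contributes at most $2^k(2k)^{2j}$.

To count walks with a given $j$, choose the starting vertex and the types of the steps, in at most $d\cdot9^k$ ways. Then reveal the steps in order.

- An opening step has at most $d$ destinations.
- A free step goes to a vertex already visited, so it has at most $2k$ destinations.
- A closing step has at most $2(2j+1)\le2\cdot3^j$ destinations. Indeed, it must use a tree edge traversed exactly once so far. Deleting the free steps cuts the past into at most $2j+1$ walks inside the tree built so far. One of these crosses the edge exactly once, so the edge lies on the tree path joining the ends of that walk. Each such path has at most two edges at the current vertex.

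Using $2k\le2^k$, the walks with a given $j$ contribute at most
$$d\,9^k\cdot d^{k-j}(2k)^{2j}(2\cdot3^j)^k\cdot2^k(2k)^{2j}\le d\,(36d)^k\,(48^k/d)^j.$$

Take $k=\max\{1,\lfloor\log_{48}d\rfloor\}$. The last factor is at most $1$, since either $48^k\le d$, or $k=1$ and $j=0$. Sum over the $k\le2^k$ values of $j$, and use $d\le48^{2k}$ and $72\cdot48^4<c_0^2$:
$$\mathbb E\|W\|^{2k}\le d\,(72d)^k\le\frac{(c_0^2d)^k}{d}.$$
Jensen's and Markov's inequalities give the two claims. $\square$
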